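# Tightening MaxPool Bounds Beyond the Box: Bound Queries on Symmetric Regions Need Exactly n Passes to Beat Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Ti-Lin (Xiao et al.) minimizes the over-approximation zone of linear bounds for MaxPool over the box that encloses the $n$ pooled inputs. These inputs are correlated, so their actual region can be much smaller than the box. We determine how far the zone can be reduced by a verifier that sees this region only through passes of exact bound queries, each returning the maximum of a linear function and a maximizer.

On centrally symmetric convex regions, box-based bounds can miss the smallest zone by an unbounded factor. We give a closed-form, one-pass rule, **Diff-Lin**, that is always within a factor of 2. For every $n\ge3$, we prove that no verifier with $n-1$ passes beats this factor, even with randomness, any finite number of queries per pass, and the promise that the region is a zonotope. With $n$ passes, every factor above 1 is attainable. On general convex regions, the best factor with fewer than $n$ passes lies between $n$ and $n+1$. For a convolution on an $\ell_\infty$ ball, the largest possible gain over Ti-Lin, measured in radius at equal zone, is exactly the kernel width.

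## 1. Introduction

Incomplete robustness verifiers replace each non-linear neuron by an upper and a lower linear bound. The gap between the two, called the over-approximation zone, propagates through the later layers and limits what can be certified. For MaxPool, Xiao et al. [1] found the linear bounds with the smallest zone over a box. Their method, Ti-Lin, cannot be improved as long as the box is all that is known.

However, a verifier can learn more than the box. The procedure that bounds a pooled input $x_i$ can bound any linear function of the pooled inputs. This matters because neighbouring outputs of a convolution share most of their pixels: two wide intervals may overlap although one input always exceeds the other. We therefore ask how close such bounds can bring a verifier to the smallest zone over the actual region.

To answer this, we count *passes*, which are batches of exact bound queries. Ti-Lin uses one pass. We propose Diff-Lin, which spends its one pass on the differences $x_i-x_j$, and we prove that further passes do not improve its worst case on symmetric regions until there are $n$ of them.

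| Information used (pool size $n\ge3$) | Symmetric regions | All convex regions |
|---|---|---|
| The enclosing box | $\infty$ | $\infty$ |
| One pass, Diff-Lin | $2$ | at most $n+1$ |
| Best verifier with $1$ to $n-1$ passes | exactly $2$ | between $n$ and $n+1$ |
| Best verifier with $n$ passes | arbitrarily close to $1$ | not determined here |

*Table 1. Worst-case ratio of the computed zone to the smallest zone.*

For example, for a $2\times2$ pool on a zonotope, three passes of any finite size guarantee no more than Diff-Lin does, while four passes come arbitrarily close to the optimum.

In summary, we improve the worst-case ratio of MaxPool linear bounds on symmetric regions from unbounded to 2, and we find the exact number of passes needed to go further. The lower bounds apply to verifiers that use numerical bounds and maximizers, and not to those that read the weights. All results concern the zone of one pooling window. We make no claim about certified accuracy.

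## 2. Related work

**Linear bounds for MaxPool.** DeepPoly [3], CNN-Cert [4], MaxLin [2] and Ti-Lin [1] compute MaxPool bounds from intervals. The last two attain the smallest zone over the box. 3DCertify [5] first tests whether one input always dominates, which is the zero-zone case of Diff-Lin, and otherwise computes a convex hull. Rewriting MaxPool with ReLUs [6] bounds some differences implicitly, and PRIMA [7] bounds a fixed batch of directions. We know of no earlier guarantee relative to the smallest zone over the actual region. When the preceding affine map is given explicitly, Anderson et al. [8] describe the convex hull directly. That setting is outside our query model.

**Limits of verification.** Known convex relaxation barriers [9, 10] concern the precision lost when the best local relaxations are composed. Ours concerns the information needed to find the best local relaxation.

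**Techniques.** The factor 2 in Theorem 1 is a version of the classical 2-approximation for centre problems [11]. Hiding one random vector per round comes from lower bounds for parallel convex optimization [12, 13, 14], as do the decreasing offsets in Theorem 4. Building a basis of a convex body from maximizers is standard [15, 16]. The new parts are the regions that turn this hiding into a tight ratio for MaxPool, and the two-pass analysis that makes the upper and lower bounds meet at $n$.

## 3. Preliminaries

### 3.1. Over-approximation zone

Let $f(x)=\max\{x_1,\dots,x_n\}$. A *region* is a nonempty compact convex set $X\subset\mathbb R^n$. We write $m$ for its centroid, taken within its affine hull.

**Definition 1 (Zone).** Affine functions $l,u$ are *sound* on $X$ if $l\le f\le u$ on $X$. Their *zone* is the mean of $u-l$ over $X$, which equals $u(m)-l(m)$. The infimum over sound pairs is $Z^*(X)$.

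For a box, the minimizers are the neuron-wise tightest bounds of [1]. Let $q$ be an index of a largest coordinate of $m$. Since $l(m)\le f(m)=m_q$, the lower bound $l=x_q$ is always optimal.

A region is *symmetric* if $X=m+K$ with $K=-K$. Affine images of $\ell_p$ balls are symmetric, and those of $\ell_\infty$ balls are the *zonotopes*. This covers the first pooling layer of a CNN that starts with one convolution, since an intervening ReLU commutes with MaxPool.

For symmetric $X$, put
$$h(v)=\max_{y\in K}v\cdot y,\qquad c_i=e_i-e_q,\qquad \delta_i=m_q-m_i .$$
Then $h$ is a seminorm. Together with $l=x_q$, the least sound upper bound with slope $e_q+v$ has zone
$$\varphi(v)=\max_i\,\bigl(h(c_i-v)-\delta_i\bigr).\tag{1}$$
The term $i=q$ gives $\varphi\ge h$, and $|\varphi(v)-\varphi(v')|\le h(v-v')$. Hence $\varphi$ has a minimizer $v^*$, and
$$h(v^*)\le\varphi(v^*)=Z^*(X).\tag{2}$$

### 3.2. Bound queries

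**Definition 2 (Verifier).** An *$r$-pass verifier* for a class of regions knows the class and nothing else about $X$. In each pass it submits at most $N$ nonzero vectors $v$, chosen using earlier answers and random coins. For each it receives $\max_{x\in X}v\cdot x$ and a maximizer. It then outputs a pair $(l,u)$, which must always be sound on $X$. It has *ratio* $\rho$ if its expected zone is at most $\rho Z^*(X)$ for every $X$ in the class and every choice of maximizers.

We write $\rho(n,r)$ for the infimum of the ratio over all finite $N$ and all $r$-pass verifiers. All rules are assumed measurable. A maximizer is a subgradient of the bound with respect to $v$, so the model includes tuning the slope of a window by gradient steps.

## 4. Diff-Lin and the factor-two barrier

All proofs are in the Appendix.

### 4.1. Linear bounds from differences

**Theorem 1.** *Suppose that $x_i-x_j\le D_{ij}$ on $X$ for all $i,j$. For every probability vector $a$, the function*
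$$u_a(x)=a\cdot x+\max_i\sum_j a_jD_{ij}$$
*is a sound upper bound. Suppose further that each $D_{ij}$ is the exact maximum, and let $\Delta=\max_iD_{iq}$. Then the pair*
$$l(x)=x_q,\qquad u(x)=x_q+\Delta$$
*has zone $\Delta\le(n+1)Z^*(X)$. If $X$ is symmetric, then $\Delta\le2Z^*(X)$.*

We call this pair Diff-Lin. It needs $n-1$ bounds when $m$ is known. Otherwise, one pass bounds all differences, and the index $j$ that minimizes $\max_iD_{ij}$ does at least as well as $q$. When $m$ is known, minimizing $u_a(m)$ over $a$ is an $n\times n$ matrix game and can only tighten the result.

In a deep layer, $X$ is the relaxed region over which the verifier computes its bounds. Inexact bounds preserve soundness but not necessarily the ratio.

### 4.2. The exact number of passes

**Theorem 2.** *Let $n\ge3$. For the class of symmetric regions, and also for the class of zonotopes,*
$$\rho(n,r)=\begin{cases}2,&1\le r\le n-1,\\ 1,&r\ge n.\end{cases}$$

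In the hard regions, the optimal upper bound must read one small component of the input while cancelling $n-1$ larger ones. Each pass reveals only one of the larger components, and a last pass is needed to certify the result. One pass finds $m$, so being told $m$ in advance saves at most one pass.

### 4.3. Asymmetric and well-conditioned regions

**Theorem 3.** *Let $n\ge3$ and $1\le r\le n-1$. For the class of all regions, $n\le\rho(n,r)\le n+1$.*

The hard regions of Theorem 2 are very thin, and its $n$-pass verifier uses exponentially many queries. A barrier remains without either feature. A symmetric region has *aspect ratio at most $\kappa$* if $[-R/\kappa,R/\kappa]^n\subset K\subset[-R,R]^n$ for some $R>0$.

**Theorem 4.** *Fix $0<\gamma<1/9$.*

*(i) On symmetric regions of aspect ratio at most $\kappa$, ratio $1+\gamma$ is attainable with $N=n^2+n$ and $1+\lceil8\kappa^2\gamma^{-2}\ln(2n)\rceil$ passes.*

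*(ii) For all large $n$, on symmetric regions of aspect ratio at most $3/\gamma$, every verifier with $N\le\exp(n^{1/4})$ and $r\le\frac{\ln n}{2\ln(1/\gamma)}$ has ratio at least $2-9\gamma$.*

Thus, for any fixed target ratio in $(1,2)$ and any large enough constant $\kappa$, passes of polynomial size reach the target after $\Theta(\log n)$ passes and no sooner.

## 5. Analytical evaluation

### 5.1. Gain on convolutional layers

Let the pooled inputs be $n\ge2$ distinct positions in one output channel of an unpadded, stride-one convolution with a $k\times k$ kernel. Let $X(\epsilon)$ be their region when the image ranges over an $\ell_p$ ball of radius $\epsilon$. Let $Z_{\rm box}(\epsilon)$ be the zone of Ti-Lin. The enclosing box has the same centre as $X(\epsilon)$, so no pair that is sound on the box has a smaller zone.

**Theorem 5.** *Put $C_\infty=k$, $C_2=1/\sin\frac{\pi}{2k+2}$ and $C_1=2\lceil k/2\rceil$. For $p\in\{1,2,\infty\}$, every kernel and every image,*
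$$Z_{\rm box}(\epsilon)\le Z^*\bigl(X(C_p\epsilon)\bigr).$$
*The constants are optimal. For every $k$, $p$ and $\epsilon_0>0$, there are a kernel and an image such that, on a $2\times2$ window, $Z_{\rm box}(\epsilon)>0$ for all $\epsilon>\epsilon_0$, while Diff-Lin has zone $0$ for all $\epsilon\le C_p\epsilon_0$.*

In particular, box-based bounds have infinite ratio once $k\ge2$.

### 5.2. A toy example

Take the all-ones $3\times3$ kernel, a $2\times2$ window and an $\ell_\infty$ ball of radius 1. Then $h(e_i)=9$, while $h(e_i-e_j)$ is 6 for adjacent positions and 10 for diagonal ones. Position 4 is diagonal to position 1.

| Margins $\delta$ | Ti-Lin | Diff-Lin | $u_a$ | $a$ | Lower bound $\Delta/2$ |
|---|---|---|---|---|---|
| $(0,6,6,10)$ | 6 | 0 | 0 | $e_1$ | 0 |
| $(0,4,10,14)$ | 7 | 2 | 1 | $(\frac56,\frac16,0,0)$ | 1 |
| $(0,0,0,0)$ | 9 | 10 | 5.5 | uniform | 5 |

*Table 2. Zones on the toy example.*

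The last row shows that the closed form need not beat Ti-Lin on every window. A verifier can compute both in the same pass and keep the smaller zone.

## 6. Conclusion

Ti-Lin is optimal over a box, but it can be arbitrarily far from optimal over the actual input region. On symmetric regions, one pass of difference bounds reduces the loss to a factor of 2. For $n\ge3$, bound queries need exactly $n$ passes to guarantee anything better. The exact ratio for general convex regions, and the effect on certified accuracy, remain open.

## 7. Appendix

### 7.1. Proof of Theorem 1

For every $i$ and $x\in X$, we have $x_i=a\cdot x+\sum_ja_j(x_i-x_j)\le u_a(x)$. This proves soundness.

Let $(l,u)$ be any sound pair, with zone $Z$. The affine function $\psi=u-x_q$ satisfies $\psi\ge f-x_q\ge0$ on $X$, and $\psi(m)=u(m)-f(m)\le Z$.

For $x\in X$, the point $m-(x-m)/s$ lies in $X$ with $s=1$ if $X$ is symmetric. It lies in $X$ with $s=n$ in general, by the Minkowski–Radon theorem [17]. Since $\psi$ is nonnegative at this point, $\psi(x)\le(s+1)\psi(m)$. Therefore $x_i-x_q\le\psi(x)\le(s+1)Z$ for all $i$, and $\Delta\le(s+1)Z$. ∎

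### 7.2. Proof of Theorem 2: lower bound

All our lower bounds use the following experiment. Given regions $X_1,\dots,X_{r+1}$, answer pass $t$ from $X_t$, returning lexicographically least maximizers. Call pass $t$ *blind* if each of its queries has the same set of maximizers on $X_t,\dots,X_{r+1}$. Stop at the first pass that is not blind.

**Lemma 1.** *Suppose that $X_r$ and $X_{r+1}$ belong to the verifier's class and all passes are blind. Then the output is the one that the verifier returns on $X_r$ with the same coins, and it is sound on $X_{r+1}$.*

*Proof.* By induction on the passes, the answers are exactly those given on $X_r$, and also those given on $X_{r+1}$. ∎

It suffices to treat $r=n-1$. Fix $N$ and $0<\gamma<1/2$, and take $0<\tau\le\gamma$ to be chosen below.

**The regions.** Let $\omega_1,\dots,\omega_{n-1}$ be independent and uniform on $[-\frac1{10},\frac1{10}]^n$. Define
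$$w_1=e_2-e_3+\omega_1,\qquad w_t=\tau^{t-1}\omega_t\quad(2\le t\le n-1),\qquad w_n=\tfrac{\tau^{n-1}}{10}(e_2+e_3).$$
Put $z=\gamma w_n=\zeta(e_2+e_3)$, where $\zeta=\gamma\tau^{n-1}/10$. Almost surely, $w_1,\dots,w_{n-1},z$ is a basis of $\mathbb R^n$.

With $c_i=e_i-e_1$, we have $c_2\cdot w_1\ge\frac45$ and $c_3\cdot w_1\le-\frac45$. Define $m$ by
$$m_1=0,\qquad m_2=-c_2\cdot w_1,\qquad m_3=c_3\cdot w_1,\qquad m_j=-2\quad(j\ge4).$$
Thus $q=1$.

For uniform random signs $\sigma$, let $S_t(\sigma)=\sum_{s\le t}\sigma_sw_s$. For $1\le t\le n$, put
$$R_t=\bigl\{\mathbb E_\sigma[\chi(\sigma)S_t(\sigma)]\;:\;\chi:\{\pm1\}^t\to[-1,1]\bigr\},\qquad X_t=m+R_t+[-z,z].$$
These sets are zonotopes. The set $R_t$ lies in the span of $w_1,\dots,w_t$. It contains $\pm w_s$ for $s\le t$, by taking $\chi=\pm\sigma_s$.

**The passes are blind.** Suppose that a vector $v$ satisfies
$$|v\cdot S_t(\sigma)|>\sum_{s>t}|v\cdot w_s|\quad\text{for all }\sigma.\tag{3}$$
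Then for every $t'\ge t$, the number $v\cdot S_{t'}$ is nonzero and has the sign of $v\cdot S_t$. The unique maximizer of $v$ on $R_{t'}$ is therefore
$$\mathbb E[\operatorname{sign}(v\cdot S_t)S_{t'}]=\mathbb E[\operatorname{sign}(v\cdot S_t)S_t],$$
which does not depend on $t'$. So pass $t$ is blind if all its queries satisfy (3).

A query $v$ in pass $t$ depends only on the coins and $\omega_1,\dots,\omega_{t-1}$. Condition on these and scale $v$ so that $\|v\|_\infty=1$. For fixed $\sigma$, the variable $v\cdot S_t(\sigma)$ has density at most $5\tau^{1-t}$. The right side of (3) is at most $n\tau^t/5$. Hence (3) fails with probability at most $2^t\cdot2n\tau$. Choosing $\tau$ so that $2^{n+1}n^2N\tau\le\gamma$, all passes are blind with probability at least $1-\gamma$.

**The optimum on $X_{n-1}$.** The vectors $c_2$ and $c_3$ satisfy (3) with $t=1$, because the right side is then at most $1/5$. Their maximizers on $R_{n-1}$ are therefore $w_1$ and $-w_1$.

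Write $x\in X_{n-1}$ as $m+y+\lambda z$ with $y\in R_{n-1}$ and $|\lambda|\le1$. By the basis property, $\lambda$ is an affine function of $x$. The choice of $m$ gives
$$x_2-x_1\le\zeta\lambda,\qquad x_3-x_1\le\zeta\lambda,\qquad x_j-x_1\le-2+\tfrac25\quad(j\ge4).$$
So $x_1\le f(x)\le x_1+\zeta(1+\lambda)/2$, and $Z^*(X_{n-1})\le\zeta/2$.

**The verifier's zone.** If all passes are blind, the output $u$ is sound on $X_n$. This region contains $m\pm w_1+z$, where $f-x_1=\zeta$. It also contains $m-w_n=m-z/\gamma$. Thus the affine function $\psi=u-x_1$ satisfies $\psi(m+z)\ge\zeta$ and $\psi(m-z/\gamma)\ge0$. Interpolating gives
$$\psi(m+\lambda z)\ge\frac{\zeta}{1+\gamma}\qquad(0\le\lambda\le1).\tag{4}$$
Since $l(m)\le f(m)=m_1$, the zone on $X_{n-1}$ is at least $\psi(m)\ge\zeta/(1+\gamma)$.

Zones are nonnegative, so averaging over $\omega$ and the coins shows that the ratio is at least $2(1-\gamma)/(1+\gamma)$. Let $\gamma\to0$. Theorem 1 gives the matching upper bound for $r\ge1$. ∎

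### 7.3. Proof of Theorem 2: n passes suffice

Fix $0<\eta<1$ and write $Z=Z^*(X)$. We construct a deterministic verifier with ratio $1+10\eta$, whose number of queries depends only on $n$ and $\eta$.

Pass 1 submits all $\pm e_i$ and all $e_i-e_j$ with $i\ne j$. This determines $m$, $q$ and $\Delta=\varphi(0)$, and $Z\le\Delta\le2Z$ by Theorem 1. If $\Delta=0$, output Diff-Lin. Assume $\Delta>0$.

Since $m$ is known, each query $v$ yields $h(v)$ and a *witness* $y\in K$ with $v\cdot y=h(v)$. The zero vector has witness $0$. To *test* $v$ is to submit all $c_i-v$, which gives $\varphi(v)$ by (1). The verifier outputs the pair of the best tested $v$, which is always sound.

Call a tuple $y_1,\dots,y_k\in K$ *triangular* if there are vectors $p_1,\dots,p_k$ with
$$h(p_i)\le1,\qquad|p_i\cdot y_i|\ge\eta,\qquad p_i\cdot y_j=0\quad(j<i).$$
Such a tuple is linearly independent. The verifier need not know the $p_i$.

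**Lemma 2.** *There is a procedure that starts from a tuple of $k$ witnesses and uses at most $n-k+1$ passes. If the tuple is triangular, it tests some $v$ with $\varphi(v)\le(1+2\eta)Z$.*

*Proof.* Discard the tuple if it is linearly dependent. While it has fewer than $n$ members, use a pass to submit a basis of its orthogonal complement. If some basis vector $p$ has $h(p)>0$, append its witness. The vector $p/h(p)$ shows that triangularity is preserved. If there is no such $p$, stop extending. After at most $n-k$ passes, the span of the tuple contains $K$.

Suppose that the tuple is triangular, and write $y\in K$ as $\sum_j\lambda_jy_j$. Taking the product with $p_i$ gives $\eta|\lambda_i|\le1+\sum_{j>i}|\lambda_j|$. By downward induction, $\sum_j|\lambda_j|\le C:=(1+1/\eta)^n$. Hence $h(v)\le C\max_j|v\cdot y_j|$ for all $v$.

In the last pass, consider every list $(t_j)$ of integer multiples of $\eta\Delta/C$ in $[-\Delta,\Delta]$, and test one $v$ with $v\cdot y_j=t_j$ for all $j$. By (2), $|v^*\cdot y_j|\le\Delta$. So some tested $v$ has $h(v-v^*)\le\eta\Delta\le2\eta Z$. ∎

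**The verifier.** Let $J=\{j:h(c_j)>0\}$, which is nonempty because $\Delta>0$. For $j\in J$, put $g_j=c_j/h(c_j)$. Fix one of these vectors, call it $g$, and let $y$ be its witness from pass 1, so that $g\cdot y=1$. Define
$$b_j=g_j-(g_j\cdot y)g,\qquad\text{so that}\quad b_j\cdot y=0,\quad h(b_j)\le2.$$
The verifier runs three tasks in parallel.

1. In pass 2, it submits every $b_j$. It also tests every $\alpha g+\beta b_j$ in which $\alpha,\beta$ are integer multiples of $\eta\Delta$ of absolute value at most $2\Delta/\eta$.
2. From pass 2 on, it applies Lemma 2 to every ordered pair of witnesses from pass 1.
3. From pass 3 on, it applies Lemma 2 to every ordered triple of witnesses from passes 1 and 2.

All tasks end by pass $n$. If one of these pairs or triples is triangular, Lemma 2 finishes the proof. Assume that none is. We show that task 1 then succeeds.

Put $\alpha^*=v^*\cdot y$ and $v'=v^*-\alpha^*g$. Then $|\alpha^*|\le Z$, $v'\cdot y=0$ and $h(v')\le2Z$.

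**Case 1: some $b=b_j$ has $h(b)\ge\eta$.** Let $y'$ be its witness. Put $\beta^*=v'\cdot y'/h(b)$ and $v''=v'-\beta^*b$. Then
$$|\beta^*|\le2Z/\eta,\qquad v''\cdot y=v''\cdot y'=0,\qquad h(v'')\le4Z.$$
Every witness $y''$ from pass 2 has $|v''\cdot y''|<4\eta Z$. Otherwise $(y,y',y'')$ would be triangular, through $g$, $b/h(b)$ and $v''/(4Z)$.

Round $\alpha^*,\beta^*$ toward zero to multiples of $\eta\Delta$. This gives a tested vector $v$ with $h(v^*-v-v'')\le3\eta\Delta\le6\eta Z$. If $y''$ is the witness of $c_i-v$, then
$$h(c_i-v)=(c_i-v^*)\cdot y''+(v^*-v)\cdot y''\le h(c_i-v^*)+10\eta Z.$$
Hence $\varphi(v)\le(1+10\eta)Z$.

**Case 2: $h(b_j)<\eta$ for all $j\in J$.** Fix $j\in J$, and let $\hat y$ be the witness of $c_j$ from pass 1. Then $|v'\cdot\hat y|<2\eta Z$. Otherwise $(y,\hat y)$ would be triangular, through $g$ and $v'/(2Z)$.

Put $\lambda=g_j\cdot y$ and $\mu=g\cdot\hat y$. We have $|\mu|\le1$ and $|1-\lambda\mu|=|b_j\cdot\hat y|<\eta$. Since $g-\mu g_j=(1-\lambda\mu)g-\mu b_j$, it follows that $h(g-\mu g_j)\le2\eta$. Therefore
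$$\begin{aligned}h(c_j-\alpha^*g)&\le|h(c_j)-\alpha^*\mu|+2\eta Z\\&=|(c_j-v^*+v')\cdot\hat y|+2\eta Z\\&\le h(c_j-v^*)+4\eta Z.\end{aligned}$$
For $j\notin J$, we have $h(c_j-\alpha^*g)\le|\alpha^*|\le Z$ and $\delta_j\ge0$. So $\varphi(\alpha^*g)\le(1+4\eta)Z$. Rounding $\alpha^*$ gives a tested vector and adds at most $2\eta Z$. ∎

### 7.4. Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, keep $w_t$, $z$, $\zeta$ and the vector $m$ from Section 7.2, although $m$ is no longer the centroid. With all sign combinations allowed, define
$$Y_t=m+\operatorname{conv}\Bigl(\{\pm w_1+z\}\cup\{\pm(1-\gamma)w_1\pm w_s:2\le s\le t\}\Bigr).$$

Pass 1 is blind if each query satisfies $\gamma|v\cdot w_1|>|v\cdot z|+\max_{s\ge2}|v\cdot w_s|$. Pass $t\ge2$ is blind if each query satisfies $|v\cdot w_t|>\max_{s>t}|v\cdot w_s|$. By the density bound of Section 7.2, each condition fails with probability at most $2n\tau/\gamma$. For small enough $\tau$, all $n-1$ passes are blind with probability at least $1-\gamma$.

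Let $B=\operatorname{conv}\{\pm w_2,\dots,\pm w_{n-1}\}$. The slice of $Y_{n-1}$ with $z$-coordinate $\lambda\in[0,1]$ is
$$m+\lambda z+(1-\gamma+\gamma\lambda)[-w_1,w_1]+(1-\lambda)B.$$
So the centroid is $m+\bar\lambda z$, where
$$\bar\lambda\le\frac{\int_0^1\lambda(1-\lambda)^{n-2}\,d\lambda}{(1-\gamma)\int_0^1(1-\lambda)^{n-2}\,d\lambda}=\frac1{(1-\gamma)n}.$$

At the two vertices with $\lambda=1$, we have $f-x_1=\zeta$. At the other vertices, $x_2-x_1$ and $x_3-x_1$ are at most $-4\gamma/5+\tau/5<0$, and $x_j<x_1$ for $j\ge4$. By convexity of $f$, we get $x_1\le f\le x_1+\zeta\lambda$ on $Y_{n-1}$. Hence $Z^*(Y_{n-1})\le\zeta\bar\lambda$.

The region $Y_n$ contains $m\pm w_1+z$ and $m-w_n$, so (4) holds when all passes are blind. Since $f=x_1$ at the centroid of $Y_{n-1}$, the verifier's zone is then at least $\zeta/(1+\gamma)$. Its ratio is at least $n(1-\gamma)^2/(1+\gamma)$. Let $\gamma\to0$. ∎

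### 7.5. Proof of Theorem 4

**Part (i).** Use the first pass of Section 7.3, and let $R_0=\max_ih(e_i)$. Then $h(v)\ge R_0\|v\|_1/\kappa$. By (2), $v^*$ lies in the convex hull of the $2n$ points $\pm(\kappa\Delta/R_0)e_j$.

We use exponential weights [18, Theorem 2.2]. For $M$ experts, $T$ steps and losses in an interval of length $L$, its average regret is at most $L\sqrt{\ln M/(2T)}$. Take the $2n$ points as experts. At step $t$, test their weighted mean $v_t$, and let $y_t$ be the witness of a term attaining $\varphi(v_t)$. Give each point $w$ the loss $-w\cdot y_t\in[-\kappa\Delta,\kappa\Delta]$.

By (1), $\varphi(v_t)-\varphi(v^*)\le(v^*-v_t)\cdot y_t$. Therefore
$$\min_t\varphi(v_t)-Z^*\le2\kappa\Delta\sqrt{\ln(2n)/(2T)}.$$
Since $\Delta\le2Z^*$, this is at most $\gamma Z^*$ once $T\ge8\kappa^2\gamma^{-2}\ln(2n)$.

**Part (ii).** Draw $y_1,\dots,y_{r+1}\in\{0,-1\}^n$ with independent entries, each equal to $0$ with probability $\gamma$. Let $M=\lceil n^{1/3}\rceil$. Let $H(y)$ be the convex hull of all $\pm y'$, where $y'\in[-1,1]^n$ differs from $y$ in at most $M$ coordinates. Let $G(v;y)$ be its support function. Put $\theta_s=\gamma\bigl(2-\frac s{r+1}\bigr)$ and
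$$X_t=[-\mathbf 1,\mathbf 1]+\operatorname{conv}\bigcup_{s\le t}\bigl(H(y_s)+[-\theta_s,\theta_s]^n\bigr),$$
where $[-\mathbf 1,\mathbf 1]$ is the segment between the all-ones vector and its negative. Each $X_t$ is symmetric about $0$ and has aspect ratio at most $(2+2\gamma)/\gamma\le3/\gamma$. Its support function is
$$h_t(v)=|v\cdot\mathbf 1|+\max_{s\le t}\bigl(G(v;y_s)+\theta_s\|v\|_1\bigr).$$

*Concentration.* Fix $v\neq0$. The maximum of $v\cdot y'$ equals $\|v\|_1$ minus the sum of the $n-M$ smallest deficits $d_j=|v_j|-v_jy_j\in[0,2|v_j|]$. As a function of $d_j$ alone, that sum is a constant plus $\min(d_j,d)$. Here $d\le2\|v\|_1/M$ is the $M$-th largest of the other deficits.

The same holds for $-v$. So changing $y_j$ changes $G$ by at most $\min(|v_j|,2\|v\|_1/M)$, and the squares of these bounds sum to at most $2\|v\|_1^2/M$. With $\nu=\gamma/(2r+2)$, McDiarmid's inequality [19] gives
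$$\Pr\bigl[|G(v;y)-\mathbb EG(v;y)|\ge\nu\|v\|_1\bigr]\le2e^{-M\nu^2}.\tag{5}$$

The queries of pass $t$ are independent of $y_t,\dots,y_{r+1}$. If none of them has such a deviation on these vectors, then the term $s=t$ strictly exceeds all later terms, because $\theta_t-\theta_{t+1}=2\nu$. The pass is then blind. Since $M\nu^2=\Omega(n^{1/3}/\ln^2n)$, a union bound shows that all passes are blind with probability $1-o(1)$.

*The verifier's zone.* Let the output be $u(x)=a\cdot x+b$, and put $A=a\cdot\mathbf 1$. Choose $i$ with $a_i\le A/n$ and $a\ne e_i$, for instance a smallest coordinate, and put $v=e_i-a$. This vector is independent of $y_{r+1}$. By soundness on $X_{r+1}$, (5) and $\theta_{r+1}\ge\nu$, with probability $1-o(1)$,
$$b\ge h_{r+1}(v)\ge|1-A|+\mathbb EG(v;y).$$
Replacing the $i$-th entry of $y$ by 1 shows that
$$\mathbb EG(v;y)\ge1-a_i+(1-\gamma)(A-a_i)\ge1+cA,\qquad c=1-\gamma-\tfrac{2-\gamma}n\in[0,1].$$
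Thus $b\ge1+c$. As $l(0)\le0$, the expected zone on $X_r$ is at least $2-\gamma-o(1)$.

*The optimum.* Let $S$ be the set of coordinates on which $y_1,\dots,y_r$ all vanish. Its size is binomial with mean $n\gamma^r\ge\sqrt n$, so $|S|\ge\sqrt n/2$ with probability $1-o(1)$. For $a^*$ uniform on $S$,
$$Z^*(X_r)\le\max_ih_r(e_i-a^*)\le1+M/|S|+4\gamma.$$
The slope $0$ shows that $Z^*(X_r)\le2+2\gamma$ always. Hence $\mathbb EZ^*(X_r)\le1+4\gamma+o(1)$. The ratio is at least $\frac{2-\gamma}{1+4\gamma}-o(1)$, which exceeds $2-9\gamma$ for large $n$. ∎

### 7.6. Proof of Theorem 5

Let $W_i$ be the translate of the kernel that computes $x_i$, and let $\|\cdot\|$ be the norm dual to $\ell_p$. Then $h(v)=\epsilon\|\sum_iv_iW_i\|$, and every interval has half-width $\epsilon\|W_q\|$. Let $j\ne q$ have the smallest margin $\delta_j$. Evaluating the bounds of [1, Theorem 1] at $m$ gives
$$Z_{\rm box}(\epsilon)=\max\{0,\ \epsilon\|W_q\|-\delta_j/2\}.$$
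Theorem 1 above gives
$$Z^*(X(C_p\epsilon))\ge\tfrac12\max\{0,\ C_p\epsilon\|W_j-W_q\|-\delta_j\}.$$
It therefore suffices to prove
$$C_p\|W_j-W_q\|\ge2\|W_q\|.\tag{6}$$

The vector $W_j$ is $W_q$ shifted by a nonzero lattice vector. In each input channel, split the pixel lattice into arithmetic progressions with this step. Each progression meets the $k\times k$ window of $W_q$ in at most $k$ consecutive terms. So consider a sequence $t_1,\dots,t_k$ with $t_0=t_{k+1}=0$, and let $t'$ be its sequence of $k+1$ differences. Then
$$\|t'\|_1\ge2\|t\|_\infty\ge\tfrac2k\|t\|_1,\qquad\|t'\|_2\ge2\sin\tfrac{\pi}{2k+2}\,\|t\|_2,\qquad\lceil k/2\rceil\,\|t'\|_\infty\ge\|t\|_\infty.$$
The second is the discrete Wirtinger inequality [20]. The other two follow by summing differences from the ends. Combining the progressions proves (6).

Equality holds for $t_i=1$, $t_i=\sin\frac{\pi i}{k+1}$ and $t_i=\min(i,k+1-i)$, respectively. Take a kernel all of whose rows equal the relevant sequence. Then (6) is an equality for the horizontal neighbour $j$ of $q$.

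Distinct translates of a nonzero finite kernel are linearly independent, so the image can be chosen to give any centre $m$. Choose $\delta_j=2\epsilon_0\|W_q\|$, and make the other two margins larger than $2C_p\epsilon_0\|W_q\|$. Then $Z_{\rm box}(\epsilon)>0$ for $\epsilon>\epsilon_0$, while $\Delta=0$ for $\epsilon\le C_p\epsilon_0$. ∎
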